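# Sharp Growth of Multipliers for Diffusions with Hard Terminal State Restrictions and Symmetric Control Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching lower and upper bounds are proved for the worst possible growth of the adjoint process in Seierstad's maximum principle for diffusions with hard terminal restrictions. The filtration is Brownian, and the control class is assumed invariant under sign changes of the Brownian increments, as are classes defined by moment bounds. The growth is then at most a power of the logarithm of the remaining time, and the bound is attained by linear problems. For time-independent restrictions on the law of the control, this yields the exact continuity in time of the drift that guarantees square integrable multipliers. Without the invariance, all multipliers can be singular and the transversality condition can fail.

## 1. Introduction

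Maximum principles for diffusions with free or softly restricted terminal states are classical; see Kushner [1], Peng [2], and Yong and Zhou [3]. Seierstad [4] proved one for problems in which some states, whose equations contain no Brownian motion, must hit a given point almost surely. His multiplier is an abstract functional on a space of time integrals. Square integrability and the transversality condition are obtained in [4] when the optimal velocity is uniformly interior to the convexified velocity set. This leaves out optimal controls that exhaust their bounds. For such controls the multiplier might even be one of the functionals in [4, Remark J], which vanish on every random variable known before the terminal time.

Below we determine how far these conclusions can be improved when the filtration is Brownian and the control class is symmetric in the sense of Section 2. Every multiplier is then given by a martingale. Suppose that the velocity set expands by at most a factor $e^{\omega(r)}$ during the last $r$ units of time. Then the $L_2$-norm of the martingale, $r$ units before the end, is at most a constant times

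$$\exp\Big(\frac1{\log(3/2)}\int_r^{1/e}\frac{\omega(\rho)\,d\rho}{\rho\log(1/\rho)}\Big).$$

For every bounded nondecreasing $\omega$, we construct a linear problem with two restricted states whose only multiplier, up to scale, has exactly this growth. In particular, square integrability can fail for a linear system with continuous coefficients and a fixed convex moment constraint. Two further examples show that symmetry cannot be dropped.

The closest earlier work is [4]. Almost sure terminal constraints with power or quadratic costs are treated through singular backward equations by Ankirchner, Jeanblanc, and Kruse [5] and by Bank and Voß [6]. Liu, Lü, Zhang, and Zhang [7] obtain multipliers under a finite codimensionality condition in a reflexive space. In $L_2$ that condition fails here, because the time integrals in question form a proper dense subspace; see Lü, Yong, and Zhang [8] for such spaces. Singular multipliers in deterministic control are studied by Fattorini [9], and by Becerril and Cortez [10], who also discuss terminal jumps of the costate. We know of no earlier growth bound of the above kind, in either direction.

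## 2. The Control Problem and the Statement of the Bounds

Let $B$ be a finite-dimensional Brownian motion on $[0,1]$ with augmented natural filtration $\Phi_t$, and write $E_t=E[\,\cdot\mid\Phi_t]$. Processes are progressively measurable and are identified when equal a.e. Let $|\cdot|_2$ be the norm of $L_2(\Phi_1)$, and let $\|z\|=\operatorname{ess\,sup}_t|z(t)|_2$. The letter $C$ denotes varying constants, and $\asymp$ means that a ratio lies between two positive constants.

Let $\pi$ project $\mathbb R^{n^*}$ onto the subspace $Y=\mathbb R^{m^*}$ of the first $m^*$ coordinates. Fix $\tilde y\in Y$ and $a\ne0$ with $\pi a=0$. Let $U'$ be a class of processes with values in a Borel subset $U$ of a Euclidean space. For $u\in U'$, let $x^u$ solve

$$dx=f(t,x,u)\,dt+\sigma(t,x)\,dB,\qquad x(0)=x_0.\tag{2.1}$$

The problem is

$$\max_{u\in U'}E\langle a,x^u(1)\rangle\quad\text{subject to}\quad\pi x^u(1)=\tilde y\ \text{ a.s.}\tag{2.2}$$

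Let $u^*$ be optimal, with state $x^*$. Write $f^u(t)=f(t,x^*(t),u(t))$ and $f^*=f^{u^*}$. Let $Z$ be the space of $Y$-valued processes with $\|z\|<\infty$. The following conditions are called assumptions A.

(A₁) The functions $f,\sigma$ are Borel and continuously differentiable in $x$. The functions $f_x$, $\sigma_x$, $\sigma(\cdot,0)$ are bounded, $\sup_{u\in U'}\|f(\cdot,0,u)\|<\infty$, and $\pi\sigma=0$.

(A₂) If $u,u'\in U'$ and $I\subset[0,1]$ is measurable, then the control equal to $u$ on $I$ and to $u'$ elsewhere belongs to $U'$.

(A₃) There are $c_0<1$, $\alpha>0$, and $v\in Z$ such that, for each $z\in Z$ with $\|z\|\le\alpha$, the process $v+z$ equals on $[c_0,1]$ a convex combination of processes $\pi f^u$, $u\in U'$.

Condition (A₃) is the controllability condition (2.10) of [4]. The remaining hypotheses of [4] are called assumption B.

(B) The functions $f,\sigma$ have one-sided limits in $t$, the functions $f,f_x$ are continuous in $u$, and $\pi f_x$ is uniformly continuous in $x$, uniformly in $(t,u)$. The class $U'$ is closed in the metric $\operatorname{meas}\{t:P(u(t)\ne u'(t))>0\}$.

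Put $\mathcal R=\{\int_0^1z\,dt:z\in Z\}$. A linear functional $\nu$ on $\mathcal R$ is *bounded* if $|\nu(\int_0^1z\,dt)|\le C\|z\|$. With derivatives evaluated along $(x^*,u^*)$, let $q^u$ solve

$$dq=(f_xq+f^u-f^*)\,dt+\sum_j\sigma^j_xq\,dB^j,\qquad q(0)=0.\tag{2.3}$$

A *multiplier* is a pair $(\Lambda_0,\nu)\ne0$, with $\Lambda_0\ge0$ and $\nu$ bounded, such that

$$\nu(\pi q^u(1))+\Lambda_0E\langle a,q^u(1)\rangle\le0\qquad\text{for all }u\in U'.\tag{2.4}$$

Theorem 2.1 of [4] states that a multiplier exists under A and B. Our proofs do not use that theorem.

For $t<1$, each $\xi\in L_2(\Phi_t,Y)$ equals $\int_t^1\xi/(1-t)\,d\tau$. Hence a bounded $\nu$ determines a martingale $N$ on $[0,1)$ by

$$\nu(\xi)=E\langle N(t),\xi\rangle,\qquad\xi\in L_2(\Phi_t,Y).\tag{2.5}$$

Let $\Gamma$ be the resolvent of the homogeneous part of (2.3). The adjoint process $p(t)\in L_2(\Phi_t,\mathbb R^{n^*})$ of [4] is defined by

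$$E\langle p(t),\xi\rangle=\nu(\pi\Gamma(1,t)\xi)+\Lambda_0E\langle a,\Gamma(1,t)\xi\rangle,\qquad\xi\in L_2(\Phi_t,\mathbb R^{n^*}).\tag{2.6}$$

For a deterministic Borel function $\varepsilon:[0,1]\to\{-1,1\}$, the Brownian motion $B^\varepsilon=\int\varepsilon\,dB$ also generates $\Phi_t$. Let $S_\varepsilon$ replace $B$ by $B^\varepsilon$ in a random variable or process. We call $U'$ *symmetric* if $S_\varepsilon U'\subset U'$ for all $\varepsilon$. Every class defined by conditions on the laws of the variables $u(t)$, for instance $E|u(t)|^2\le1$, is symmetric.

It remains to measure the expansion of the velocity set. A *centre* is an $\mathbb R^{n^*}$-valued process $w$ with $\|w\|<\infty$ and $|w(\tau)-E_sw(\tau)|_2\le C\sqrt{1-s}$ for all $s$ and a.e. $\tau\ge s$. Given a centre, define

$$H_t(X)=\frac1{1-t}\sup_{u\in U'}\int_t^1E\langle X,f^u(\tau)-w(\tau)\rangle\,d\tau\tag{2.7}$$

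on the cone $\mathcal C_t=L_2(\Phi_t,Y)+[0,\infty)a$. This is the support function of the averaged velocity set.

A bounded nondecreasing function $\omega:(0,1]\to[0,\infty)$ is a *modulus* of the problem if, for some centre and some $c<1$, $\beta>0$,

$$H_s(X)\ge\beta|X|_2,\qquad H_t(X)\le e^{\omega(1-s)}H_s(X)\qquad(c\le s\le t<1,\ X\in\mathcal C_s).\tag{2.8}$$

We do not require $\omega(0+)=0$. Put $\Psi_\omega(r)=1$ for $r\ge1/e$, and

$$\Psi_\omega(r)=\exp\Big(\frac1{\log(3/2)}\int_r^{1/e}\frac{\omega(\rho)\,d\rho}{\rho\log(1/\rho)}\Big),\qquad0<r<1/e.\tag{2.9}$$

For constant $\omega=\log\kappa$, this equals $(\log(1/r))^{\log\kappa/\log(3/2)}$.

**Theorem 2.1 (upper bound).** *Assume A and let $U'$ be symmetric. Then some constant is a modulus, and every multiplier has the following properties.*

(i) *For all $z\in Z$, $\nu(\int_0^1z\,dt)=\int_0^1E\langle N,z\rangle\,dt$. In particular $(\Lambda_0,N)\ne0$. Moreover, the transversality condition $|p(t)-N(t)-\Lambda_0a|_2\to0$ holds as $t\to1$.*

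(ii) *For every modulus $\omega$ there is a constant $C$ such that $|N(t)|_2\le C\,\Psi_\omega(1-t)$ for all $t<1$.*

For the lower bound, let $B$ be scalar, and consider the system

$$\begin{aligned}dx_i&=(k_i(t)u_i+b_i(t)x_3)\,dt,\qquad i=1,2,\\ dx_3&=dB,\qquad dx_4=-\chi(t)(u_1+u_2)\,dt,\qquad x(0)=0,\end{aligned}\tag{2.10}$$

with the symmetric class

$$U'=\{u:|u_1(t)|_2+|u_2(t)|_2\le1\text{ for a.e. }t\}.\tag{2.11}$$

We maximize $Ex_4(1)$ subject to $(x_1(1),x_2(1))=\tilde y$ a.s. Let $V(\delta)$ be the value when this restriction is relaxed to $|\pi x(1)-\tilde y|_2\le\delta$.

**Theorem 2.2 (lower bound).** *Let $\omega:(0,1]\to[0,\infty)$ be bounded and nondecreasing. There exist $\tilde y\in\mathbb R^2$ and bounded functions $k_i,b_i,\chi\in C^\infty[0,1)$, with*

$$1\le k_i(t)\le e^{\omega(1-t)},\qquad b_i(1-)=0,\qquad\chi=0\text{ on }[1/2,1),$$

*such that problem (2.10), (2.11) has an optimal control $u^*$ with the following properties.*

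(i) *Assumptions A hold, and $\omega$ is a modulus.*

(ii) *The multiplier is unique up to a positive factor, $\Lambda_0>0$, and $N$ is Gaussian with $|N(t)|_2\asymp\Psi_\omega(1-t)$.*

(iii) *$V(\delta)-V(0)\asymp\delta\,\Psi_\omega(\delta)$ as $\delta\downarrow0$.*

*Remark 2.3.* These problems also satisfy B. If $\omega(0+)=0$, all coefficients extend continuously to $[0,1]$. Otherwise, take $(k_1u_1,k_2u_2)$ as the control. Since $k_i=1$ on $[0,1/2]$ in the construction, this removes $k_i$ from (2.10). It replaces (2.11) by the symmetric constraint $|u_1|_2/k_1+|u_2|_2/k_2\le1$ and leaves the multipliers unchanged.

Now let $\theta:(0,1]\to[0,\infty)$ be bounded and nondecreasing, with $\theta(0+)=0$. Let $\mathcal P_\theta$ be the family of problems satisfying A, B, and the following two conditions.

- The class $U'$ consists of all $U$-valued processes whose law at a.e. time belongs to a fixed set $\mathcal K$ of laws with uniformly bounded second moments.
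- One has $f=f_0(t,x)+f_1(t,x,u)$, where $f_0$ is uniformly Lipschitz in $x$, $f_0(\cdot,0)$ is bounded, and
$$|f_1(t,x,u)-f_1(1,x,u)|\le C\theta(1-t)(1+|x|+|u|).\tag{2.12}$$

**Corollary 2.4.** *If*

$$\int_0^{1/e}\frac{\theta(r)\,dr}{r\log(1/r)}<\infty,\tag{2.13}$$

*then every multiplier of every problem in $\mathcal P_\theta$ has the form $\nu(\xi)=E\langle G,\xi\rangle$ with $G\in L_2$. If (2.13) fails, then $\mathcal P_\theta$ contains a linear problem for which no multiplier has this form, even with $G\in L_1$ and only for bounded $\xi$.*

*Remark 2.5.* For $\theta(r)=(\log\log(1/r))^{-\gamma}$ near $0$, condition (2.13) holds exactly when $\gamma>1$. The positive part of the corollary covers all autonomous problems in these families, with no interiority of the optimal velocity. Compare [4, Remark 2.2], which requires $v=\pi f^*$ in (A₃).

*Remark 2.6.* Noise arriving in the last $r$ units of time moves a restricted state by $O(r^{3/2})$. The control needs a time of that order to produce the same displacement. This is the source of the number $3/2$ in (2.9).

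## 3. Proof of Theorem 2.1

The proof has five steps and uses Lemmas A–C in the appendix. Let $\mathcal E_s$ be the set of sign functions $\varepsilon$ equal to $1$ on $[0,s]$. Throughout, $r=1-s$, and constants do not depend on $u,s,t,\varepsilon$. By (A₁), $\|f^u\|\le C$ and $|x^*(t)-x^*(s)|_2\le C|t-s|^{1/2}$.

### (A) Two Estimates Near the Terminal Time

Apply (2.4) to the control equal to $u^*$ before $s$ and to $u$ afterwards. The corresponding $q$ vanishes on $[0,s]$, and $\|q\|\le Cr$ by Gronwall's inequality. Since $\pi\sigma=0$,

$$\nu\Big(\int_s^1\pi(f^u-f^*+f_xq)\,dt\Big)+\Lambda_0\int_s^1E\langle a,f^u-f^*+f_xq\rangle\,dt\le0,\qquad\|f_xq\|\le Cr.\tag{3.1}$$

Next, let $\varepsilon\in\mathcal E_s$. Then $S_\varepsilon x^*(s)=x^*(s)$ and $S_\varepsilon f^u(t)=f(t,S_\varepsilon x^*(t),S_\varepsilon u(t))$. Lipschitz continuity in $x$ gives

$$|S_\varepsilon f^u(t)-f^{S_\varepsilon u}(t)|_2\le C\sqrt r\qquad\text{for a.e. }t\ge s.\tag{3.2}$$

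### (B) Absence of a Singular Part

By Lemma A, $\nu=\nu_N+\nu_\infty$, where $\nu_\infty$ vanishes on $L_2(\Phi_s,Y)$ for all $s<1$. Thus $\nu_\infty(\int_s^1z\,dt)$ does not depend on $s$. Let $K=\sup_{\|z\|\le1}\nu_\infty(\int_0^1z\,dt)$.

The integral $\int_0^1\pi f^*dt=\tilde y-\pi x_0$ is deterministic, so $\nu_\infty$ vanishes on it. Letting $s\to1$ in (3.1) therefore gives

$$\nu_\infty\Big(\int_0^1\pi f^u\,dt\Big)\le0,\qquad u\in U'.\tag{3.3}$$

Let $s\ge c_0$, $\varepsilon\in\mathcal E_s$, and $\|z\|\le\alpha$. Use (A₃) for $S_\varepsilon z$, and apply $S_\varepsilon$ to the resulting identity. By (3.2) and symmetry, $S_\varepsilon v+z$ is, on $[s,1]$, within $C\sqrt r$ of a convex combination of processes $\pi f^u$. Put $\xi=\int_0^1v\,dt$. Using (3.3) and maximizing over $z$, we get

$$\nu_\infty(S_\varepsilon\xi)\le-(\alpha-C\sqrt r)K,\qquad\varepsilon\in\mathcal E_s.$$

Fix $s$ with $C\sqrt r\le\alpha/2$, and average over the $k$ sign functions of Lemma B(ii). This yields $-6K\|v\|/\sqrt k\le-\alpha K/2$ for every $k$. Hence $K=0$ and $\nu=\nu_N$.

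Define

$$\ell(t)=N(t)+\Lambda_0a,\qquad\mu(r)=|\ell(1-r)|_2,\qquad L(r)=\int_0^r\mu(\rho)\,d\rho.$$

The function $\mu$ is nonincreasing, and $L$ is finite by Lemma A. Inserting the equation for $\Gamma(\cdot,t)\xi$ in (2.6) gives, for $\xi\in L_2(\Phi_t,\mathbb R^{n^*})$,

$$E\langle p(t)-\ell(t),\xi\rangle=\int_t^1E\langle\ell(\tau),f_x\Gamma(\tau,t)\xi\rangle\,d\tau.$$

As $|\Gamma(\tau,t)\xi|_2\le C|\xi|_2$, we obtain $|p(t)-\ell(t)|_2\le CL(1-t)\to0$. This proves (i).

### (C) Approximate Conservation of the Hamiltonian

For an interval $I$ and a process $X$ with $\int_I|X|_2\,d\tau<\infty$, let

$$h_I(X)=\sup_{u\in U'}\int_IE\langle X(\tau),f^u(\tau)\rangle\,d\tau.$$

By (A₂), $h_I$ is additive in $I$. Let $I\subset[s,1]$ and $\varepsilon\in\mathcal E_s$. Self-adjointness of $S_\varepsilon$, symmetry, and (3.2) give

$$h_I(S_\varepsilon X)\le h_I(X)+C\sqrt r\int_I|X|_2\,d\tau.\tag{3.4}$$

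For each fixed $u$, pass to the limit along the sequence of Lemma B(i), using dominated convergence. It follows that

$$h_I(E_sX)\le h_I(X)+C\sqrt r\int_I|X|_2\,d\tau.\tag{3.5}$$

This is an adapted version of the known fact that conditioning decreases a law-invariant convex functional; see Föllmer and Schied [11].

The hard restriction now enters again. The variable $\int_s^1\pi f^*d\tau=\tilde y-\pi x^*(s)$ is $\Phi_s$-measurable. Evaluating $\nu$ on it both by (i) and by (2.5), we find

$$\int_s^1E\langle\ell(\tau),f^*\rangle\,d\tau=\int_s^1E\langle\ell(s),f^*\rangle\,d\tau\le h_{[s,1]}(\ell(s)).$$

Hence (3.1) implies

$$h_{[s,1]}(\ell)\le h_{[s,1]}(\ell(s))+CrL(r).$$

Let $s\le t<1$. Use (3.5) on $[s,t]$ with $E_s$, and on $[t,1]$ with $E_t$. This gives

$$h_{[s,t]}(\ell(s))+h_{[t,1]}(\ell(t))\le h_{[s,1]}(\ell)+C\sqrt r\,L(r).$$

Combining the last two inequalities and cancelling $h_{[s,t]}(\ell(s))$, we get

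$$h_{[t,1]}(\ell(t))\le h_{[t,1]}(\ell(s))+C\sqrt r\,L(r).\tag{3.6}$$

Let $\omega$ be a modulus with centre $w$, and put $\rho=1-t$. Then

$$\Big|\int_t^1E\langle\ell(t)-\ell(s),w\rangle\,d\tau\Big|=\Big|\int_t^1E\langle\ell(t),w-E_sw\rangle\,d\tau\Big|\le C\sqrt r\,\rho\mu(\rho)\le C\sqrt r\,L(r).$$

Define $g(\rho)=H_{1-\rho}(\ell(1-\rho))$. By (2.8) and (3.6),

$$\beta\mu(\rho)\le g(\rho)\le C\mu(\rho),\qquad g(\rho)\le e^{\omega(r)}g(r)+C\frac{\sqrt r\,L(r)}\rho\qquad(0<\rho\le r\le1-c).\tag{3.7}$$

### (D) Iteration

We first show that, for small $r$,

$$L(r)\le Cr\mu(r).\tag{3.8}$$

By (3.7), $\mu(\rho)\le D\mu(r)+D\sqrt r\,L(r)/\rho$ for some $D\ge1$. With $\vartheta=1/(4D)$, this gives

$$\mu(\vartheta r)\le D\mu(r)+4D^2r^{-1/2}L(r).$$

Integration over $(0,r)$ yields $L(\vartheta r)\le(1/4+2D\sqrt r)L(r)$, which is at most $L(r)/2$ for small $r$. Consequently

$$L(r)\le2\big(L(r)-L(\vartheta r)\big)\le2r\mu(\vartheta r)\le2Dr\mu(r)+8D^2\sqrt r\,L(r).$$

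Absorbing the last term proves (3.8).

By (3.7) and (3.8), for small $r$ and $\rho\le r$,

$$g(\rho)\le g(r)\exp\big(\omega(r)+Cr^{3/2}/\rho\big).\tag{3.9}$$

Take $r_n=\exp(-(3/2)^n-n)$. The numbers $r_n^{3/2}/r_{n+1}=e^{1-n/2}$ are summable. Iterating (3.9) from a sufficiently large index gives

$$\mu(r_n)\le C\exp\sum_{j<n}\omega(r_j).$$

Lemma C, the boundedness of $\omega$, and the monotonicity of $\mu$ now prove (ii).

### (E) Existence of a Constant Modulus

Let $c_0\le c\le t<1$, $I=[t,1]$, $0\ne X\in L_2(\Phi_t,Y)$, and $\varepsilon\in\mathcal E_c$. Apply (A₃) with $z=\alpha1_IS_\varepsilon X/|X|_2$ to obtain

$$h_I(S_\varepsilon X)\ge\int_IE\langle X,S_\varepsilon v\rangle\,d\tau+\alpha(1-t)|X|_2.$$

Use (3.4) with $s=c$, and then Lemma B(i). If $c$ is fixed close enough to $1$, we get

$$h_I(X)\ge\int_IE\langle X,E_cv\rangle\,d\tau+\frac\alpha2(1-t)|X|_2.\tag{3.10}$$

The process $w=E_cv-K_0a$ is a centre for any constant $K_0$. For this centre and $\lambda\ge0$,

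$$H_t(X+\lambda a)\ge\frac\alpha2|X|_2+\lambda(K_0|a|^2-C|a|).$$

For large $K_0$, therefore, $\beta|\cdot|_2\le H_t\le C|\cdot|_2$ on $\mathcal C_t$ for some $\beta>0$ and all $t\ge c$. So $\log(C/\beta)$ is a modulus. ∎

## 4. Proof of Theorem 2.2

The multiplier is constructed first, and the problem is then fitted to it. Its coordinates move one at a time, as in Burkholder's zigzag martingales [12]. At each stage the whole control budget is spent on one coordinate, while the multiplier of the other grows without affecting the Hamiltonian.

### (A) The Martingale and the Gains

Define

$$r_0=\tfrac12,\qquad r_{n+1}=\frac{r_n^{3/2}}{n+2},\qquad t_n=1-r_n,\qquad t_n'=t_n+\frac{r_n}4,\qquad J_n=[t_n,t_{n+1}).$$

Then $r_{n+1}<r_n/2$, and $(2/3)^n\log(1/r_n)$ increases to a finite limit. Put

$$\omega_n=\omega(r_{n+2}),\qquad\lambda_{-1}=\lambda_0=1,\qquad\lambda_{n+1}=e^{\omega_n}\lambda_n,\qquad d_n=(\lambda_{n+1}^2-\lambda_{n-1}^2)^{1/2}.$$

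Let $i(n)=1$ for even $n$ and $i(n)=2$ for odd $n$. On $J_n$, coordinate $i(n)$ is called active and the other idle.

Choose $\varphi\in C_c^\infty(1/4,1/2)$ with $\int\varphi^2=1$, and let $\varphi_n(t)=r_n^{-1/2}\varphi((t-t_n)/r_n)$. This function is supported in $(t_n',t_{n+1})$, and $\int\varphi_n^2=1$. Define

$$N_i(t)=1+\sum_{n:\,i(n)\ne i}d_n\int_0^t\varphi_n\,dB,\qquad i=1,2.\tag{4.1}$$

On $J_n$ the active coordinate is constant in time and has norm $\lambda_n$. The idle coordinate has norm $\lambda_{n-1}$ up to $t_n'$, after which its norm increases to $\lambda_{n+1}$. By Lemma C,

$$|N(t)|_2\asymp\lambda_n\asymp\Psi_\omega(1-t),\qquad t\in J_n.\tag{4.2}$$

In particular $\int_0^1|N|_2\,dt<\infty$, so Lemma A defines a bounded functional $\nu_N$.

Choose smooth functions $\chi_n$ with values in $[0,1]$, equal to $1$ on $[t_n',t_{n+1}]$ and supported in $(t_n,t_{n+1}')$. Set

$$k_i=\exp\sum_{n:\,i(n)=i}\omega_n\chi_n.$$

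The terms of each sum have disjoint supports, and $1-t\ge r_{n+2}$ on the support of $\chi_n$. Hence $1\le k_i(t)\le e^{\omega(1-t)}$, and $k_i=1$ on $[0,1/2]$. Moreover,

$$k_{i(n)}(t)\,|N_{i(n)}(t)|_2=\max_ik_i(t)|N_i(t)|_2,\qquad t\in J_n.\tag{4.3}$$

Indeed, on $[t_n,t_n']$ the idle product is at most $\lambda_n$ and the active product is at least $\lambda_n$. On $[t_n',t_{n+1})$ the idle gain is $1$, so the idle product is at most $\lambda_{n+1}$, which equals the active product.

Finally, let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$.

### (B) The Optimal Control and the Noise Coefficients

Let $e_1,e_2$ be the unit vectors, and put $\zeta_n=N_{i(n)}(t_n)/\lambda_n$. Then $|\zeta_n|_2=1$ and $E\zeta_n=1/\lambda_n$. Define

$$u^*=0\text{ on }[0,\tfrac14),\qquad u^*=e_1\text{ on }[\tfrac14,\tfrac12),\qquad u^*=\zeta_ne_{i(n)}\text{ on }J_n.$$

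Let $M_n=\int_{J_n}k_{i(n)}\,dt$ and $\tilde y_i=E\int_0^1k_iu_i^*\,dt$. Substituting (4.1) and rearranging the series, which converges absolutely in $L_2$, gives

$$\int_0^1k_iu_i^*\,dt=\tilde y_i+\int_0^1\psi_i\,dB,$$

where

$$\psi_i=\sum_{n:\,i(n)\ne i}\gamma_n\varphi_n,\qquad\gamma_n=d_n\sum_{l=n+1,n+3,\dots}\frac{M_l}{\lambda_l}.$$

Since $d_n\le\lambda_l$ for $l>n$, we have $0\le\gamma_n\le Cr_{n+1}$. Thus, on $J_n$,

$$|\psi_i|\le Cr_{n+1}r_n^{-1/2},\qquad|\psi_i'|\le Cr_{n+1}r_n^{-3/2}=\frac C{n+2}.$$

Hence $\psi_i\in C^1[0,1]$ with $\psi_i(1)=\psi_i'(1)=0$. Set $b_i=\psi_i'$. Integration by parts gives $\int_0^1b_iB\,dt=-\int_0^1\psi_i\,dB$. Therefore $u^*$ satisfies the terminal restriction.

Let $P_i=k_iN_i-\chi$. Under (2.11), the largest value of $E\langle P(t),u(t)\rangle$ is $\max_i|P_i(t)|_2$. The control $u^*$ attains it. This is immediate on $[0,1/2)$ and follows from (4.3) afterwards. By linearity $q^u=x^u-x^*$, and so

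$$\nu_N(\pi x^u(1)-\tilde y)+Ex_4^u(1)-Ex_4^*(1)=\int_0^1E\langle P,u-u^*\rangle\,dt\le0.\tag{4.4}$$

Thus $u^*$ is optimal and $(1,\nu_N)$ is a multiplier.

Conditions (A₁) and (A₂) are evident, and (A₃) holds with $v=(b_1B,b_2B)$ and $\alpha=1/\sqrt2$. With the centre $w=(b_1B,b_2B,0,-1)$ and $t\ge1/2$,

$$H_t(X+\lambda a)=\lambda+\frac1{1-t}\int_t^1\max_ik_i(\tau)|X_i|_2\,d\tau.$$

This lies between $\lambda+\max_i|X_i|_2$ and $e^{\omega(1-t)}$ times that number. Hence $\omega$ is a modulus, and (i) is proved.

### (C) Uniqueness of the Multiplier

Let $(\hat\Lambda_0,\hat\nu)$ be any multiplier, with martingale $\hat N$. By Theorem 2.1(i), $\hat\nu=\nu_{\hat N}$. Put $\hat P_i=k_i\hat N_i-\hat\Lambda_0\chi$.

In (2.4), choose $u(t)=e_i\hat P_i(t)/|\hat P_i(t)|_2$, where $i$ is the first index maximizing $|\hat P_i(t)|_2$ and $0/0=0$. It follows that

$$E\langle\hat P(t),u^*(t)\rangle=\max_i|\hat P_i(t)|_2\qquad\text{for a.e. }t.$$

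On $[0,1/4)$ this forces $\hat P=0$, so $E\hat N_i\equiv\hat\Lambda_0$. For a.e. $t\in J_n$, equality in the Cauchy–Schwarz inequality makes $\hat N_{i(n)}(t)$ a deterministic multiple of $N_{i(n)}(t)$. Taking expectations shows that the factor is $\hat\Lambda_0$.

Each coordinate is active at times arbitrarily close to $1$. The martingale property therefore gives $\hat N=\hat\Lambda_0N$ on $[0,1)$. Nontriviality forces $\hat\Lambda_0>0$. Together with (4.2), this proves (ii).

### (D) The Value of a Tolerance

Suppose that $\xi=\pi x^u(1)-\tilde y$ satisfies $|\xi|_2\le\delta$. Here $\xi=\int_0^1z\,dt$ with $z_i=k_i(u_i-u_i^*)$, so $\|z\|\le C$. By (4.4), formula (A.1) with $s=1-\delta$, and (3.8),

$$Ex_4^u(1)-V(0)\le|\nu_N(\xi)|\le\delta\mu(\delta)+CL(\delta)\le C\delta\,\Psi_\omega(\delta).$$

For the reverse inequality, choose $n$ with $r_{n+1}<\sqrt\delta\le r_n$. Then $\lambda_n\asymp\Psi_\omega(\delta)$ by (4.2) and Lemma C. Put

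$$\Delta=\delta\lambda_n/2,\qquad\eta=\Delta/M_n,\qquad Q=|\zeta_n+\eta|_2=(1+2\eta/\lambda_n+\eta^2)^{1/2}.$$

Change $u^*$ to $-4\Delta e_{i(n)}$ on $[0,1/4)$ and to $(\zeta_n+\eta)e_{i(n)}/Q$ on $J_n$. For small $\delta$ the new control belongs to $U'$, and it raises the payoff by $\Delta$.

Its terminal error is $M_n(\zeta_n+\eta)(Q^{-1}-1)e_{i(n)}$. Since $M_n\ge r_n/2$, the norm of this error is

$$M_n(Q-1)\le\frac\Delta{\lambda_n}+\frac{\Delta^2}{r_n}\le\frac\delta2+\frac{\delta^{3/2}\lambda_n^2}4.$$

This is at most $\delta$ for small $\delta$, because $\lambda_n$ is bounded by a power of $\log(1/\delta)$. Hence $V(\delta)-V(0)\ge\Delta$, and (iii) follows. ∎

*Proof of Corollary 2.4.* Consider a problem in $\mathcal P_\theta$. Let $\hat H_t$ be (2.7) with $f$ replaced by $f_1$, with $w=0$, and with $x^*$ unchanged. Put $\theta_1(r)=\theta(r)+\sqrt r$, where $r=1-s$. We claim that

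$$\hat H_t(X)\le\hat H_s(X)+C\theta_1(r)|X|_2\qquad(s\le t<1,\ X\in\mathcal C_s).\tag{4.5}$$

Given $u\in U'$, choose $\tau\in[t,1)$ at which the law of $u(\tau)$ is in $\mathcal K$ and $E\langle X,f_1^u(\tau)\rangle$ is at least its average over $[t,1]$. Write $u(\tau)$ as a Borel function of $B|_{[0,s]}$ and $(B_{s+y}-B_s)_{0\le y\le r}$. For $0<\eta<r$, replace the second path by $\sqrt{r/\eta}\,(B_{s+\eta y/r}-B_s)$. This produces a $\Phi_{s+\eta}$-measurable variable $W$ such that $(W,X,x^*(s))$ and $(u(\tau),X,x^*(s))$ have the same law.

The control equal to $u^*$ before $s+\eta$ and to $W$ afterwards belongs to $U'$. For $\tau'\ge s+\eta$, both $E\langle X,f_1(\tau',x^*(\tau'),W)\rangle$ and $E\langle X,f_1^u(\tau)\rangle$ are within $C\theta_1(r)|X|_2$ of $E\langle X,f_1(1,x^*(s),W)\rangle$. This follows from (2.12) and Lipschitz continuity in $x$. Letting $\eta\to0$ proves (4.5).

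The proof of (3.10) applies to $f_1$, with $v-\pi f_0(\cdot,x^*)$ in place of $v$. It gives

$$\hat H_t(X)\ge E\langle X,\bar v_t\rangle+\frac\alpha2|X|_2\qquad(t\ge c,\ X\in L_2(\Phi_t,Y)),$$

where the variables $\bar v_t$ are bounded in $L_2(\Phi_c,Y)$. Let $\bar v$ be a weak limit of $\bar v_t$ along a sequence $t\to1$. By (4.5), for $s$ close to $1$ and $X\in L_2(\Phi_s,Y)$,

$$\hat H_s(X)\ge E\langle X,\bar v\rangle+\frac\alpha4|X|_2.$$

The centre $w=f_0(\cdot,x^*)+\bar v-K_0a$, with $K_0$ large, therefore satisfies the first inequality in (2.8). By (4.5), the second holds with $\omega=C\theta_1$.

Under (2.13), $\Psi_\omega$ is bounded. By Theorem 2.1, $N(t)$ converges in $L_2$ to some $G$, and $\nu(\xi)=E\langle G,\xi\rangle$.

If (2.13) fails, apply Theorem 2.2 with $\omega=\theta$. The resulting problem is in $\mathcal P_\theta$, since $|k_i(t)-1|\le C\theta(1-t)$, $\chi$ vanishes on $[1/2,1]$, and $\theta(1/2)>0$. Its martingale is Gaussian and unbounded in $L_2$, hence unbounded in $L_1$. A representation by an integrable $G$ would give $N(t)=E_tG$, which is impossible. ∎

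### Examples without Symmetry

Both examples have $n^*=2$, $m^*=1$, $a=(0,1)$, $\sigma=0$, $x_0=0$, $\tilde y=0$, and scalar $B$.

**Example 1 (all multipliers are singular).** For $n\ge2$, let $r_n=1/n!$, $t_n=1-r_n$, and $g_n=\operatorname{sign}(B(t_n)-B(t_n-r_{n+1}))$. Let $g=0$ on $[0,1/2)$ and $g=g_n$ on $[t_n,t_{n+1})$. Consider

$$dx_1=(u_1-x_2u_2)\,dt,\qquad dx_2=u_3\,dt,$$

with $U=\mathbb R\times[-1,1]\times[0,2]$ and $U'=\{u:\|u_1\|\le1,\ u_2=g\}$. Let $u^*=(tg,g,1)$, so that $x^*=(0,t)$. Assumptions A and B hold, with $v=-tg$ and $\alpha=1$.

The variable $g_n$ has mean zero and is independent of $\Phi_{t_n-r_{n+1}}$. Hence, for $z\in Z$,

$$\Big|E\Big[g_n\int_0^1z\,dt\Big]-\int_{t_n}^{t_{n+1}}E[g_nz]\,dt\Big|\le2r_{n+1}\|z\|.$$

A Banach limit of $r_n^{-1}E[g_n\xi]$ thus defines a bounded functional $\nu_0(\xi)$. Taking $z=u_1-x_2^ug$ gives $\nu_0(x_1^u(1))\le1-Ex_2^u(1)$. As $q^u=x^u-x^*$, the control $u^*$ is optimal and $(1,\nu_0)$ is a multiplier.

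Let $(\Lambda_0,\nu)$ be any multiplier. The controls $(z,g,0)$ give $\nu(\int_0^1z\,dt)\le\Lambda_0$ for $\|z\|\le1$, so $\Lambda_0>0$. A control with $u_3=2$ then shows that $\nu\ne0$. On $[0,s]$ we may add to $u_1^*$ any process of norm at most $1-s$. Therefore $\nu$ vanishes on every $L_2(\Phi_t)$, $t<1$, and $p_1=N=0$.

Finally, change only $u_3^*$, to $1+\xi1_{[t,t']}$, where $t<t'<1$ and $\xi$ is $\Phi_t$-measurable with $|\xi|\le1$. Up to a $\Phi_{t'}$-measurable term, $\pi q^u(1)=-(t'-t)\xi\int_t^1g\,d\tau$. By (2.6), condition (2.4) reads $(t'-t)E[p_2(t)\xi]\le0$. Hence $p_2=0$.

So every multiplier has $p\equiv0$ although $\Lambda_0a\ne0$. The functionals of [4, Remark J] are unavoidable here, and the transversality condition fails.

**Example 2 (arbitrary integrable growth).** Let $\phi\in C^1[0,1)$ be nondecreasing, integrable, and equal to $1$ on $[0,1/2]$. Put $N(t)=1+\int_0^t\sqrt{(\phi^2)'}\,dB$, so that $|N(t)|_2=\phi(t)$. Consider

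$$dx_1=u\,dt,\qquad dx_2=-1_{[0,1/2]}u\,dt,\qquad U'=\{u:\|u+1_{(1/2,1)}N/\phi\|\le1\}.$$

Assumptions A and B hold. Since $E[N(t)u(t)]\le0$ for a.e. $t>1/2$, the control $u^*=0$ is optimal, with multiplier $(1,\nu_N)$.

For any multiplier with martingale $\hat N$, variations supported in $[0,s]$, $s<1$, give $\hat N=\Lambda_0$ on $[0,1/2]$. They also give $E[\hat N(t)N(t)]=|\hat N(t)|_2\,\phi(t)$ for a.e. $t>1/2$. As in Step (C), $\hat N=\Lambda_0N$. Thus every multiplier with $\Lambda_0>0$ grows like $\phi$. For general classes, the integrability in Lemma A cannot be strengthened to any better growth bound valid for all multipliers.

## Appendix

The first lemma is a decomposition of Yosida–Hewitt type; compare [9].

**Lemma A.** (i) *If $N$ is a $Y$-valued martingale on $[0,1)$ with $\int_0^1|N|_2\,dt<\infty$, then $\nu_N(\int_0^1z\,dt)=\int_0^1E\langle N,z\rangle\,dt$ defines a bounded functional satisfying (2.5).*

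(ii) *The martingale of any bounded $\nu$ has this integrability, and $\nu-\nu_N$ vanishes on $L_2(\Phi_t,Y)$ for all $t<1$.*

*Proof.* For $\xi=\int_0^1z\,dt$ and $s<1$, the martingale property gives

$$\int_0^1E\langle N,z\rangle\,dt=E\langle N(s),\xi\rangle+\int_s^1E\langle N(t)-N(s),z(t)\rangle\,dt.\tag{A.1}$$

The last term is at most $\|z\|\int_s^1|N|_2\,dt$ in absolute value. So the left side equals $\lim_{s\to1}E\langle N(s),\xi\rangle$, which proves (i).

For (ii), take $z=1_{[0,s]}N/|N|_2$, with $0/0=0$. Then $\int_0^s|N|_2\,dt=\nu(\int_0^1z\,dt)\le C$ for all $s<1$. The last assertion follows from (i). ∎

The operators $S_\varepsilon$ are second quantizations; see Janson [13]. The variables $e(h)=\exp(\int h\,dB-\frac12\int|h|^2dt)$, with $h$ deterministic and square integrable, span a dense subspace of $L_2(\Phi_1)$, and $S_\varepsilon e(h)=e(\varepsilon h)$. Hence $S_\varepsilon$ is a self-adjoint unitary involution commuting with every $E_t$, and $S_\varepsilon S_{\varepsilon'}=S_{\varepsilon\varepsilon'}$. Its action on $L_2(\Phi_t)$ depends only on $\varepsilon|_{[0,t]}$.

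**Lemma B.** *Let $s<1$.*

(i) *There are $\varepsilon_j\in\mathcal E_s$ such that $S_{\varepsilon_j}X\to E_sX$ weakly for every $X\in L_2(\Phi_1)$.*

(ii) *Let $\xi=\int_0^1v\,dt$ with $v\in Z$, and let $k\ge1$. There are $\varepsilon_1,\dots,\varepsilon_k\in\mathcal E_s$ and $z\in Z$ such that*

$$\frac1k\sum_{i=1}^kS_{\varepsilon_i}\xi=E_s\xi+\int_0^1z\,dt,\qquad\|z\|\le\frac{6\|v\|}{\sqrt k}.$$

*Proof.* (i) Let $\varepsilon_j$ alternate in sign on $2j$ equal subintervals of $(s,1]$. Then

$$E[e(\varepsilon_jh)e(h')]=\exp\int_0^1\varepsilon_j\langle h,h'\rangle\,dt\longrightarrow\exp\int_0^s\langle h,h'\rangle\,dt=E[(E_se(h))e(h')].$$

Density proves the assertion.

(ii) Let $s_j=1-2^{-j}(1-s)$ and $\xi_j=(E_{s_{j+1}}-E_{s_j})\xi$. Then $\xi=E_s\xi+\sum_{j\ge0}\xi_j$. Only $\int_{s_j}^1v\,dt$ contributes to $\xi_j$, so $|\xi_j|_2\le(1-s_j)\|v\|$.

We define the $\varepsilon_i$ on the intervals $(s_j,s_{j+1}]$ by induction on $j$. Suppose they are defined up to $s_j$. Applying these sign changes to $\xi_j$ preserves the property $E_{s_j}\xi_j=0$. By (i), with $s_j$ in place of $s$, rapidly alternating extensions of $\varepsilon_i$ make $S_{\varepsilon_i}\xi_j$ tend weakly to $0$. We can therefore extend $\varepsilon_1,\dots,\varepsilon_k$ one after another so that

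$$|E\langle S_{\varepsilon_i}\xi_j,S_{\varepsilon_l}\xi_j\rangle|\le|\xi_j|_2^2/k\qquad(l<i).$$

Later choices do not affect these variables. The average $\bar\xi_j=k^{-1}\sum_iS_{\varepsilon_i}\xi_j$ is $\Phi_{s_{j+1}}$-measurable, and $|\bar\xi_j|_2\le\sqrt{2/k}\,|\xi_j|_2$.

Following the device in [4, (3.82)], put $z=\bar\xi_j/(s_{j+2}-s_{j+1})$ on $(s_{j+1},s_{j+2}]$, and $z=0$ on $[0,s_1]$. Since $s_{j+2}-s_{j+1}=(1-s_j)/4$, we have $\|z\|\le4\sqrt{2/k}\,\|v\|$. ∎

**Lemma C.** *Let $\omega:(0,1]\to[0,\infty)$ be bounded and nondecreasing, and let $r_n\downarrow0$ satisfy $\log(1/r_n)\asymp(3/2)^n$. Then*

$$\exp\sum_{j<n}\omega(r_j)\asymp\Psi_\omega(r)\qquad(r_{n+1}\le r\le r_n).$$

*Moreover, $\Psi_\omega(\sqrt r)\asymp\Psi_\omega(r)$.*

*Proof.* Put $y(r)=\log\log(1/r)/\log(3/2)$ and $\tilde\omega(y)=\omega(\exp(-(3/2)^y))$. The function $\tilde\omega$ is bounded and nonincreasing. A change of variable gives

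$$\log\Psi_\omega(r)=\int_0^{y(r)}\tilde\omega(y)\,dy,\qquad r\le1/e.$$

There is an integer $k$ with $|y(r_j)-j|\le k$ for all $j$, so $\tilde\omega(j+k)\le\omega(r_j)\le\tilde\omega(j-k)$. Hence both $\sum_{j<n}\omega(r_j)$ and $\log\Psi_\omega(r)$ differ from $\int_0^n\tilde\omega\,dy$ by a bounded amount. The last assertion holds because $y(r)-y(\sqrt r)$ is constant. ∎

## References

[1] H. J. Kushner, "Necessary conditions for continuous parameter stochastic optimization problems," *SIAM Journal on Control*, vol. 10, pp. 550–565, 1972.

[2] S. Peng, "A general stochastic maximum principle for optimal control problems," *SIAM Journal on Control and Optimization*, vol. 28, pp. 966–979, 1990.

[3] J. Yong and X. Y. Zhou, *Stochastic Controls*, Springer, New York, 1999.

[4] A. Seierstad, "Optimal control of diffusions with hard terminal state restrictions," *ISRN Applied Mathematics*, vol. 2012, Article ID 729490, 2012.

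[5] S. Ankirchner, M. Jeanblanc, and T. Kruse, "BSDEs with singular terminal condition and a control problem with constraints," *SIAM Journal on Control and Optimization*, vol. 52, pp. 893–913, 2014.

[6] P. Bank and M. Voß, "Linear quadratic stochastic control problems with stochastic terminal constraint," *SIAM Journal on Control and Optimization*, vol. 56, pp. 672–699, 2018.

[7] X. Liu, Q. Lü, H. Zhang, and X. Zhang, "Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems," arXiv:2102.00652.

[8] Q. Lü, J. Yong, and X. Zhang, "Representation of Itô integrals by Lebesgue/Bochner integrals," *Journal of the European Mathematical Society*, vol. 14, pp. 1795–1823, 2012.

[9] H. O. Fattorini, "Existence of singular extremals and singular functionals in reachable spaces," *Journal of Evolution Equations*, vol. 1, pp. 325–347, 2001.

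[10] J. A. Becerril and K. L. Cortez, "Nondegeneracy conditions for control problems with nonregular mixed constraints," arXiv:2608.13834, 2026.

[11] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 3rd edition, de Gruyter, Berlin, 2011.

[12] D. L. Burkholder, "A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional," *Annals of Probability*, vol. 9, pp. 997–1011, 1981.

[13] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, 1997.
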